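# Which holes identify the error covariance in multivariate deconvolution?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A random vector is observed with an independent additive normal error of unknown covariance matrix. On the line, any gap in the support of the signal identifies the error variance. We show that in dimension $d\ge2$ the shape of the gap matters. The model is identifiable among the distributions whose support is not a union of 1-Lipschitz graphs over a common axis. The constant 1 cannot be lowered, and the graphs cannot be replaced by straight lines. In particular, a hole (a bounded component of the complement of the support) of unknown position and shape suffices if its diameter is less than $\sqrt2$ times that of an inscribed ball, and $\sqrt2$ is optimal. In the plane, a prescribed hole identifies the model if and only if it is not a parallelogram. Under a quantitative form of the identification condition, a minimum distance estimator is consistent. For bounded covariance matrices and suitable tuning, it estimates the covariance at the minimax rate $(\log n)^{-1/2}$.

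*Key words:* deconvolution, measurement error, covariance matrix, identification, minimum distance estimator

*MSC:* Primary 62G07, secondary 62H12, 60E10

## 1. Introduction

Suppose that the distribution of $X$ is to be recovered from observations of $Y=X+\varepsilon$, where $\varepsilon$ is an independent centred normal error of unknown variance. Some restriction on $X$ is needed, because a normal summand can be moved from the signal to the error. Matias (2002) and Butucea and Matias (2005) use restrictions on transforms of the distribution of $X$. Schwarz and Van Bellegem (2009) observed that, for real $X$, it is enough that some set of positive Lebesgue measure carries no mass. Their argument uses the ordering of variances: of two competing signals, one must be a normal convolution of the other.

Covariance matrices are not totally ordered, and the result fails for random vectors. A standard normal signal on the first axis of the plane with error covariance $\operatorname{diag}(1,2)$ cannot be distinguished from one on the second axis with error covariance $\operatorname{diag}(2,1)$. Yet both signals live on Lebesgue null sets. We therefore ask which gaps identify a covariance matrix.

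The closest earlier work is that of Kekeç and Van Keilegom (2022), who identify and estimate a bivariate error covariance under conditions on the support of the error-free variables. Gassiat, Le Corff, and Lehéricy (2022) dispense with normality, but need an error made of independent blocks, as well as tail and dependence conditions on the signal. A bounded support can be handled in any dimension by applying the univariate theorem to all projections of $X$. This device does not work for a signal whose density is positive outside a bounded hole, since all its projections have positive densities. To our knowledge, it has not been asked what such a hole identifies.

We show that the error variance in direction $\nu$ is as large as the observations allow whenever an empty ball touches the support with normal $\nu$. This yields a geometric identification condition, and two constructions show in what sense the condition is sharp. For example, a prescribed circular or triangular hole identifies a planar error covariance, whereas a square hole with sides parallel to the axes identifies the two variances but not the correlation. The analytic idea comes from the microlocal form of Holmgren's uniqueness theorem (Hörmander, 1990, Section 8.5; Sjöstrand, 1982). We prove the quantitative version that we need.

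Section 2 treats identification and Section 3 treats estimation. A lemma used for the minimax lower bound is proved in the appendix.

## 2. Identification

Let $\mathcal N_\Sigma$ be the centred normal distribution on $\mathbb R^d$ with positive semidefinite covariance matrix $\Sigma$. The model is
$$Y=X+\varepsilon,\qquad X\sim P,\quad \varepsilon\sim\mathcal N_\Sigma\ \text{ independent}. \tag{1}$$
It is *identifiable* on a class $\mathcal C$ if, for $P^1,P^2\in\mathcal C$, the equation
$$P^1*\mathcal N_{\Sigma_1}=P^2*\mathcal N_{\Sigma_2} \tag{2}$$
forces $\Sigma_1=\Sigma_2$ and $P^1=P^2$. In terms of characteristic functions, (2) reads
$$\varphi^1(t)=\varphi^2(t)\,e^{-t^\top Dt/2},\qquad D:=\Sigma_2-\Sigma_1, \tag{3}$$
so it is enough to prove $D=0$. We write $\|D\|$ for the operator norm, and $B(x,r)$ and $\bar B(x,r)$ for open and closed balls.

Let $S\subset\mathbb R^d$ be closed. A unit vector $\nu$ is a *normal* of $S$ at $x\in S$ if $B(x+\eta\nu,\eta)\cap S=\emptyset$ for some $\eta>0$. For a unit vector $e$, an *$e$-curve* is a set $\{se+g(s):s\in\mathbb R\}$, where $g:\mathbb R\to e^\perp$ is 1-Lipschitz. We call $S$ *threaded along $e$* if it is a union of $e$-curves, and define
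$$\mathcal P_*=\{P\mid \operatorname{supp}P\text{ is not threaded along any unit vector}\}.$$
For $d=1$, these are the distributions that vanish on some open interval.

**Theorem 2.1 (Identification).**

*(i) If two distributions satisfy (2), then $\nu^\top\Sigma_2\nu\le\nu^\top\Sigma_1\nu$ for every normal $\nu$ of $\operatorname{supp}P^1$.*

*(ii) Model (1) is identifiable on $\mathcal P_*$.*

The proof rests on one analytic and one geometric lemma.

**Lemma 2.2.** *Let $P$ have characteristic function $\varphi$, and let $P(B(x+\eta\nu,\eta))=0$, where $|\nu|=1$. For $\lambda\ge1$ and $0<\gamma\le1$, put*
$$\Gamma=\{\lambda y(\nu+w)\mid y\in\mathbb R,\ \eta\le|y|\le2\eta,\ |w|\le\gamma\}.$$
*Suppose that $|\varphi(t)|\le a+b(t)$ on $\Gamma$, with a constant $a\ge0$ and a measurable function $b\ge0$. Then, for $r=\gamma^2\eta/320$,*
$$P(\bar B(x,r))\le e^{\lambda\gamma^2\eta^2/320}\Big(a+\int_\Gamma b(t)\,dt+2^{d/2}e^{-\lambda\gamma^2\eta^2/4}\Big)^{1/40}.$$

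*Proof.* Denote the bracket by $M$. We may assume $x=0$ and $M<1$. Consider the entire function
$$G(\zeta)=\int\exp\big(\lambda\zeta\langle\nu,z\rangle-\lambda|z|^2/2\big)\,dP(z).$$
Since the ball carries no mass, $\eta\langle\nu,z\rangle\le|z|^2/2$ for $P$-almost all $z$. Hence $|G|\le1$ on the strip $0\le\operatorname{Re}\zeta\le\eta$.

With $Z\sim\mathcal N_I$ we have $G(iy)=\mathbf E\,\varphi(\lambda y\nu+\sqrt\lambda Z)$. If $\eta\le|y|\le2\eta$, the argument of $\varphi$ lies in $\Gamma$ unless $|Z|^2>\lambda\gamma^2\eta^2$. As $\mathbf Ee^{|Z|^2/4}=2^{d/2}$, this event has probability at most $2^{d/2}e^{-\lambda\gamma^2\eta^2/4}$. The density of $\sqrt\lambda Z$ is bounded by 1, so $|G(iy)|\le M$ for these $y$.

Seen from $\eta/2$, this part of the boundary of the strip has harmonic measure $\int_1^2dy/\cosh(\pi y)>1/40$. The two-constants theorem gives $G(\eta/2)\le M^{1/40}$. Restricting the integral to $|z|\le r$ and using $r\le\eta$, we also get $G(\eta/2)\ge e^{-\lambda\eta r}P(\bar B(0,r))$. □

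We shall use the following fact twice.

(E) *If a function $F$ is $C^2$ near $x\in S$ and $F|_S$ has a local extremum at $x$, then $\nabla F(x)$ is zero or a multiple of a normal of $S$.*

To see this for a minimum, put $\nu=-\nabla F(x)/|\nabla F(x)|$. Points $z\in B(x+\eta\nu,\eta)$ satisfy $|z-x|^2<2\eta\langle\nu,z-x\rangle$. For small $\eta$, Taylor's formula then gives $F(z)<F(x)$, so $z\notin S$. For a maximum, consider $-F$.

The next lemma is a special case of the criterion for weak invariance in Clarke et al. (1998, Chapter 4). We include a direct proof.

**Lemma 2.3.** *A closed set $S$ is threaded along $e$ if and only if all its normals satisfy $\langle\nu,e\rangle^2\le1/2$.*

*Proof.* Let $\nu$ be a normal at $x$ with $\langle\nu,e\rangle^2>1/2$. Changing the sign of $e$ if necessary, we have $c:=\langle\nu,e\rangle-(1-\langle\nu,e\rangle^2)^{1/2}>0$. For each $s>0$, an $e$-curve through $x$ contains a point $x+z$ with $z=se+v$, $v\perp e$ and $|v|\le s$. For $s<c\eta$ we get $|z|^2\le2s^2<2\eta\langle\nu,z\rangle$. The curve thus enters the empty ball, and $S$ is not threaded along $e$.

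Conversely, assume the condition on the normals, and fix $x\in S$ and $s>0$. Write $z-x=ue+v$ with $v\perp e$. For $\kappa>1$ and $\epsilon>0$, put
$$F(z)=\kappa u-(|v|^2+\epsilon^2)^{1/2}.$$
The set $\{F\ge F(x),\ u\le s\}$ is compact, so $F$ attains its maximum on $S\cap\{u\le s\}$. The gradient of $F$ makes an angle less than $\pi/4$ with $e$. By (E), the maximizer therefore has $u=s$, and $F\ge F(x)$ gives $|v|\le\kappa s+\epsilon$. Letting $\kappa\to1$ and $\epsilon\to0$, we find a point $x+se+v\in S$ with $v\perp e$ and $|v|\le s$.

The same holds for $-e$. Iterating in both directions with $s=1/k$ produces a polygonal $e$-curve through $x$ with vertices in $S$. By the Arzelà–Ascoli theorem, a subsequence converges as $k\to\infty$ to an $e$-curve through $x$ contained in $S$. □

*Proof of Theorem 2.1.* (i) Let $\nu$ be a normal at $x\in\operatorname{supp}P^1$, and suppose that $\nu^\top D\nu>0$. Choose $\gamma\in(0,1]$ and $c>0$ such that $(\nu+w)^\top D(\nu+w)\ge c$ for $|w|\le\gamma$. By (3), Lemma 2.2 applies to $P^1$ with $a=e^{-c\lambda^2\eta^2/2}$ and $b=0$. Letting $\lambda\to\infty$ gives $P^1(\bar B(x,r))=0$, which is impossible for a point of the support.

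(ii) Suppose that $D\ne0$. Exchanging the indices if necessary, we find a unit vector $e$ with $De=\|D\|e$. Then
$$t^\top Dt\ge\|D\|\,\big(2\langle t,e\rangle^2-|t|^2\big)\qquad\text{for all }t. \tag{4}$$
By (i), all normals of $\operatorname{supp}P^1$ satisfy $\langle\nu,e\rangle^2\le1/2$. Lemma 2.3 shows that $P^1\notin\mathcal P_*$. □

Membership in $\mathcal P_*$ can be read off from a small part of the support. By a *hole* of $P$ we mean a bounded connected component of $\mathbb R^d\setminus\operatorname{supp}P$. The boundary of a hole belongs to the support.

**Corollary 2.4.** *Each of the following conditions implies $P\in\mathcal P_*$:*

*(a) the support of $P$ has a bounded connected component;*

*(b) $P$ has a hole which is a $C^2$ domain;*

*(c) $P$ has a hole $H$ containing a ball of radius $R$, with $\operatorname{diam}H<2\sqrt2\,R$.*

*Proof.* Fix $e$. For (a), note that $e$-curves are connected and unbounded. In case (b), $e$ is a normal at a point minimizing $\langle e,\cdot\rangle$ on the closure of the hole, and Lemma 2.3 applies.

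In case (c), let the ball be $B(0,R)$. The line $\mathbb Re$ meets $\partial H$ on both sides of the origin, so $se\in\operatorname{supp}P$ for some $|s|<\sqrt2R$. An $e$-curve through $se$ contains a point $se/2+v$ with $v\perp e$ and $|v|\le|s|/2$. Its norm is at most $|s|/\sqrt2<R$, so the curve leaves the support. □

So far, the two competing distributions could have different holes. We now ask what a prescribed hole identifies. For a nonempty, bounded, connected open set $H$, let $\mathcal P(H)$ be the class of distributions having $H$ as a hole. Let $N(H)$ be the set of normals of $\mathbb R^d\setminus H$, and put
$$\mathcal D(H)=\{D\text{ symmetric}\mid\nu^\top D\nu=0\text{ for all }\nu\in N(H)\}.$$

**Theorem 2.5 (Prescribed hole).**

*(i) If $P^1,P^2\in\mathcal P(H)$ satisfy (2), then $\Sigma_2-\Sigma_1\in\mathcal D(H)$.*

*(ii) Let $H$ be convex and let $\Sigma_1,\Sigma_2$ be covariance matrices with $\Sigma_2-\Sigma_1\in\mathcal D(H)$. Then (2) holds for some $P^1,P^2\in\mathcal P(H)$ having densities that are positive outside $\bar H$.*

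*(iii) Let $d=2$, with $H$ not assumed convex. The model is identifiable on $\mathcal P(H)$ if and only if $H$ is not a parallelogram.*

*Proof.* (i) Each $\nu\in N(H)$ is a normal of both supports. Apply Theorem 2.1(i) twice.

(ii) Fix $x\notin\bar H$. We first separate $x$ from $H$ by an element of $N(H)$. Take $\bar B(c,\eta)\subset H$, put $c_s=(1-s)c+sx$, and let $s\in(0,1)$ be the first value for which $\bar B(c_s,(1-s)\eta)$ meets $\partial H$, say at $z$. Then $c_s=z+(1-s)\eta\nu$ with $\nu\in N(H)$. A supporting hyperplane of $H$ at $z$ must be tangent to this ball, so $\ell(y)=\langle\nu,y-z\rangle$ is positive on $H$. From $\ell(c)>\eta$ and $\ell(c_s)=(1-s)\eta$ we get $\ell(x)<0$. Hence there are an open ball $U\ni x$ and $\kappa>0$ such that
$$\langle\nu,y\rangle\ge\kappa\qquad\text{for all }y\in H-U. \tag{5}$$

Next we write $D=A_1-A_2$ with positive semidefinite matrices whose ranges miss $H-U$. If $D\nu=0$, take the positive and negative parts of $D$, whose ranges lie in $\nu^\perp$.

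Otherwise put $u=D\nu$, which is orthogonal to $\nu$, and choose $w$ with $\langle u,w\rangle=1$. Adding a multiple of $\nu$ to $w$, we can also arrange $w^\top Dw=0$. Then $f=Dw$ satisfies $\langle f,\nu\rangle=1$ and $\langle f,w\rangle=0$, and $E=D-uf^\top-fu^\top$ annihilates $\nu$ and $w$. With $E_\pm$ the positive and negative parts of $E$ and $a>0$, set
$$A_1=E_++\tfrac12(au+f/a)(au+f/a)^\top,\qquad A_2=E_-+\tfrac12(au-f/a)(au-f/a)^\top.$$
Then $A_1-A_2=D$, and every $y$ in the range of $A_1$ or $A_2$ satisfies $|\langle\nu,y\rangle|=|\langle w,y\rangle|/a^2$. Since $H-U$ is bounded, (5) shows that both ranges miss it for large $a$.

Let $P^j_x$ be the convolution of the uniform distribution on $U$ with $\mathcal N_{A_j}$. It gives no mass to $H$ and has a density that is positive on $U$. The pair $P^1_x,P^2_x$ satisfies (2), because $A_1+\Sigma_1=A_2+\Sigma_2$. Now cover $\mathbb R^d\setminus\bar H$ by countably many such balls and mix the corresponding pairs with the same positive weights. Both mixtures have support $\mathbb R^d\setminus H$ and have the required properties.

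(iii) A parallelogram imposes two linear conditions on the three entries of $D$, so (ii) shows that identifiability fails.

Conversely, suppose that it fails. By (i), $N(H)$ lies in the zero set of a nonzero quadratic form, hence in $\mathbb R\nu_1\cup\mathbb R\nu_2$ for some linearly independent $\nu_1,\nu_2$. Use the coordinates $x_j=\langle\nu_j,x\rangle$ and put $S=\mathbb R^2\setminus H$. By (E), one of the two partial derivatives of a $C^2$ function vanishes at each of its local minima on $S$.

Let $I\times J$ be an open coordinate rectangle of maximal area in $H$, and fix $b\in J$. For $p\in I$ define
$$u(p)=\min\{x_2\ge b\mid(p,x_2)\in S\}\ \ge\ \sup J.$$
Given $p$, choose a smooth $k\ge0$ on $I$ that tends to infinity at both ends, vanishes at $p$, and has no other critical point. For $\tau>0$, the function $x_2+\tau k(x_1)$ attains its minimum on $S\cap(I\times[b,\infty))$. The minimizer has $x_2>b$, so it is a local minimizer on $S$, and therefore $x_1=p$. Thus $u(p)\le u(p')+\tau k(p')$ for all $p'\in I$.

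Letting $\tau\to0$ shows that $u$ is constant. By maximality of the area, $u=\sup J$, so the upper side of the rectangle lies in $S$. The other three sides are treated in the same way. As $H$ is connected, $H=I\times J$. □

**Remark 2.6.** For $d\ge2$, the constants above are optimal. The double cone
$$H=\{x\mid |x_1|+|(x_2,\dots,x_d)|<\sqrt2\}$$
contains $B(0,1)$ and has diameter $2\sqrt2$. Here $N(H)=\{\nu\mid|\nu|=1,\ \nu_1^2=1/2\}$, so $\operatorname{diag}(1,-1,\dots,-1)\in\mathcal D(H)$. Theorem 2.5(ii) gives two distributions with support $\mathbb R^d\setminus H$ that satisfy (2) with $\Sigma_1\ne\Sigma_2$. Hence equality cannot be allowed in Corollary 2.4(c).

Moreover, for every $e$ some $\nu\in N(H)$ has $\langle\nu,e\rangle^2\ge1/2$. By the first part of the proof of Lemma 2.3, this support is not a union of graphs over $\mathbb Re$ with Lipschitz constant less than 1. Theorem 2.1(ii) therefore fails if a smaller constant is used to define $\mathcal P_*$.

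**Remark 2.7.** For a convex polytope $H$, the model is identifiable on $\mathcal P(H)$ exactly when the matrices $\nu\nu^\top$ formed from the facet normals span the symmetric matrices. This requires at least $d(d+1)/2$ pairwise nonparallel facets. In $\mathbb R^3$, the tetrahedron, the cube and the octahedron thus fail. The regular dodecahedron and icosahedron succeed by Corollary 2.4(c), their ratio of circumradius to inradius being about $1.26$.

All counterexamples so far are mixtures of normal distributions on affine subspaces, so at least one of the two supports contains a line. This suggests that the right analogue of the univariate condition is that the support contain no line. The next result refutes this. Its building blocks are representing measures for points of the bidisc, a classical device (cf. Rudin, 1969).

**Theorem 2.8 (Counterexample without lines).** *For $d\ge2$, there are positive definite matrices $\Sigma_1\neq\Sigma_2$ and distributions $P^1,P^2$ satisfying (2) whose supports contain no segment of length one.*

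*Proof.* It suffices to treat $d=2$, since we can append zero coordinates to the signals and an identity block to the covariances. We first solve the problem on the torus $\mathbb T^2=\{(z,w):|z|=|w|=1\}$. Write $\mu[j,k]=\int z^jw^k\,d\mu$.

Put $M_a(\zeta)=(\zeta+a)/(1+\bar a\zeta)$ and $\theta(\zeta)=\zeta M_{1/2}(\zeta)$. For $|a|=|b|=r<1$, let $\mu_{a,b}$ be the law of $(M_a(\zeta),M_b(\theta(\zeta)))$, where $\zeta$ is uniform on the unit circle. By the mean value property,
$$\mu_{a,b}[j,k]=a^jb^k\qquad(j,k\ge0). \tag{6}$$
As $r\to0$, these measures are carried by arbitrarily small neighbourhoods of the curve $w=\theta(z)$. The lift of this curve to $\mathbb R^2$ consists of the vertical translates, by multiples of $2\pi$, of the graph of a real-analytic function that is not affine. It thus contains no segment. By periodicity and compactness, we can fix $r>0$ so that all $\mu_{a,b}$ are carried by a closed set $K$ whose lift contains no segment of length one.

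Choose $c>0$ so large that $\sum_{j,k\ge1}r^{-j-k}e^{-cjk}\le1/4$. For a probability measure $\mu$ on $\mathbb T^2$, define
$$\pi_\mu(\alpha,\beta)=1+2\operatorname{Re}\sum_{j,k\ge1}r^{-j-k}e^{-cjk}\,\mu[j,-k]\,e^{-i(j\alpha+k\beta)},$$
$$T\mu=\frac1{4\pi^2}\int_{[0,2\pi]^2}\mu_{re^{i\alpha},re^{i\beta}}\;\pi_\mu(\alpha,\beta)\,d\alpha\,d\beta.$$
The function $\pi_\mu$ has mean one and is at least $1/2$, so $T\mu$ is a probability measure on $K$. Moreover, $T$ is a contraction with constant $1/2$ in the total variation norm. By (6), its fixed point $\mu^1$ satisfies
$$\mu^1[j,0]=\mu^1[0,k]=0,\qquad\mu^1[j,k]=e^{-cjk}\mu^1[j,-k]\qquad(j,k\ge1).$$
Let $\mu^2$ be the image of $\mu^1$ under $(z,w)\mapsto(z,\bar w)$. These identities and their complex conjugates say that
$$\mu^1[j,k]=e^{-cjk}\mu^2[j,k]\qquad\text{for all }(j,k)\in\mathbb Z^2. \tag{7}$$

Let $Q^1,Q^2$ be the periodic lifts of $\mu^1,\mu^2$ to $\mathbb R^2$. Let $n_V$ denote the density of $\mathcal N_V$, and put
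$$V_1=c\begin{pmatrix}1&-1/2\\-1/2&1\end{pmatrix},\qquad V_2=c\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix}.$$
By (7), the smooth periodic functions $Q^1*n_{V_1}$ and $Q^2*n_{V_2}$ have the same Fourier coefficients. Call their common value $f$.

To obtain finite measures, we use Bayes' formula for normal densities,
$$n_I(y)\,n_{V_j}(y-x)=n_{I+V_j}(x)\,n_{\Sigma_j}(y-L_jx),\qquad L_j=(I+V_j)^{-1},\quad\Sigma_j=I-L_j.$$
It gives $n_If=\tilde P^j*n_{\Sigma_j}$, where $\tilde P^j$ is the image of $n_{I+V_j}\,dQ^j$ under $L_j$. The two measures $\tilde P^j$ have the same finite mass, and after normalization they satisfy (2) with $\Sigma_1\ne\Sigma_2$. Their supports $L_j(\operatorname{supp}Q^j)$ contain no segment of length one, because $\|L_j\|\le1$. □

We finally return to null sets that need not be open. A box with sides parallel to the axes identifies only the diagonal of $\Sigma$. In contrast, a null set for a whole coordinate identifies a whole row.

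**Proposition 2.9.** *Assume (2) and let $|\nu|=1$. Suppose that under each of $P^1$ and $P^2$, the law of $\langle\nu,X\rangle$ vanishes on some set of positive Lebesgue measure. Then $\Sigma_1\nu=\Sigma_2\nu$. In particular, the model is identifiable on the class of distributions for which every coordinate has this property.*

*Proof.* We have $\nu^\top D\nu=0$ by the argument of Schwarz and Van Bellegem (2009): otherwise one of the two laws would have a nondegenerate normal factor, and hence a positive density.

Suppose that $D\nu\ne0$, and choose $w$ near the origin with $\varphi^1(w)\ne0$ and $c:=w^\top D\nu>0$. The complex measure
$$\mu(A)=\int_{\{\langle\nu,x\rangle\in A\}}e^{i\langle w,x\rangle}\,dP^1(x)$$
has Fourier transform $\hat\mu(s)=\varphi^1(w+s\nu)$, which is $O(e^{-cs})$ as $s\to+\infty$ by (3). Hence $f(z)=(2\pi)^{-1}\int\hat\mu(s)e^{-isz}ds$ is analytic for $0<\operatorname{Im}z<c$. At $z=u+iy$, it differs from the Poisson integral of $\mu$ by at most $\int_0^\infty|\hat\mu(s)|\sinh(sy)\,ds$, which tends to zero with $y$.

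By Fatou's theorem, $f$ has nontangential limit zero almost everywhere on the null set of the law of $\langle\nu,X\rangle$ under $P^1$. The Luzin–Privalov theorem states that an analytic function with nontangential limit zero on a boundary set of positive measure vanishes identically (Koosis, 1998, Chapter III). Thus $\hat\mu\equiv0$, which contradicts $\hat\mu(0)=\varphi^1(w)\ne0$. □

## 3. Estimation

Let $Y_1,\dots,Y_n$ be an i.i.d. sample from (1), with empirical characteristic function $\hat\varphi^Y_n$. We write $\psi_{P,\Sigma}$ for the characteristic function of $P*\mathcal N_\Sigma$.

### 3.1. Minimum distance estimation

We need a quantitative form of the identification condition. Fix $\gamma\in(0,1/4]$, $\eta>0$ and $m\in(0,1)$, and put $r=\gamma^2\eta/320$. Let $\mathcal P_{\gamma,\eta,m}$ be the class of all $P$ such that, for every unit vector $e$, there are $x\in\mathbb R^d$ and a unit vector $\nu$ with
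$$2\langle\nu,e\rangle^2-1\ge4\gamma,\qquad P(B(x+\eta\nu,\eta))=0,\qquad P(\bar B(x,r))\ge m. \tag{8}$$
Neither the position of the empty balls nor the tails of $P$ are restricted.

Every $P\in\mathcal P_*$ belongs to such a class. Indeed, by Lemma 2.3 the open sets $\{e:\langle\nu,e\rangle^2>1/2\}$, with $\nu$ a normal of the support, cover the unit sphere. A finite subcover provides first $\gamma$ and $\eta$, and then $m$.

We use the distance of Schwarz and Van Bellegem (2009), who follow Neumann (2007). For a continuous, strictly positive probability density $h$ on $\mathbb R^d$, let
$$\rho(\psi,\tilde\psi)=\int|\psi(t)-\tilde\psi(t)|\,h(t)\,dt.$$

**Definition 3.1.** *Let $0<\delta_n\to0$. A minimum distance estimator is a pair $(\hat P_n,\hat\Sigma_n)$ that minimizes $\rho(\psi_{P,\Sigma},\hat\varphi_n^Y)$, up to an error $\delta_n$, over all $P\in\mathcal P_{\gamma,\eta,m}$ and all covariance matrices $\Sigma$.*

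The following stable version of Theorem 2.1 takes the place of a compactness argument.

**Lemma 3.2 (Stability).** *There is $\lambda_0=\lambda_0(d,\gamma,\eta,m)\ge1$ with the following property. Let $P^1,P^2\in\mathcal P_{\gamma,\eta,m}$, $\min_j\|\Sigma_j\|\le s$ and $\lambda\ge\lambda_0$. If*
$$\rho(\psi_{P^1,\Sigma_1},\psi_{P^2,\Sigma_2})\le\epsilon(\lambda):=\exp\Big(-\frac{\lambda\gamma^2\eta^2}4-\frac{9s\eta^2\lambda^2}2\Big)\min_{|t|\le3\eta\lambda}h(t),$$
*then $\|\Sigma_1-\Sigma_2\|\le1/\lambda$.*

*Proof.* Suppose that $\|D\|>1/\lambda$. By symmetry, we may assume that (4) holds for some $e$. Choose $x$ and $\nu$ as in (8) for $P^1$, and let $\Gamma$ be as in Lemma 2.2. The matrix $J=2ee^\top-I$ has norm one, so
$$(\nu+w)^\top J(\nu+w)\ge4\gamma-2\gamma-\gamma^2\ge\gamma\qquad(|w|\le\gamma).$$
On $\Gamma$ we therefore have $t^\top Dt\ge\lambda\gamma\eta^2$ and $|t|\le3\eta\lambda$. In particular $t^\top\Sigma_1t\le t^\top\Sigma_2t$ there, whence $t^\top\Sigma_1t\le s|t|^2$. Since
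$$\varphi^1(t)=\varphi^2(t)e^{-t^\top Dt/2}+(\psi_{P^1,\Sigma_1}-\psi_{P^2,\Sigma_2})(t)\,e^{t^\top\Sigma_1t/2},$$
Lemma 2.2 applies with both $a$ and $\int_\Gamma b$ at most $e^{-\lambda\gamma^2\eta^2/4}$. It yields
$$m\le(2+2^{d/2})^{1/40}e^{-\lambda\gamma^2\eta^2/320},$$
which is false for large $\lambda$. □

### 3.2. Consistency and rate of convergence

For $s>0$, let $\Theta_s$ be the set of pairs $(P,\Sigma)$ with $P\in\mathcal P_{\gamma,\eta,m}$ and $\|\Sigma\|\le s$.

**Theorem 3.3 (Consistency and minimax rate).**

*(i) If $P\in\mathcal P_{\gamma,\eta,m}$, then every minimum distance estimator satisfies $\hat\Sigma_n\to\Sigma$ and $\hat P_n\to P$ weakly, almost surely.*

*(ii) Suppose that $\delta_n=O(n^{-1/2})$ and $h(t)\ge ce^{-C|t|^2}$ for some $c,C>0$. Then there is $K<\infty$ such that*
$$\sup_{\Theta_s}\mathbf P\big[\|\hat\Sigma_n-\Sigma\|>K(\log n)^{-1/2}\big]\to0.$$

*(iii) There is $K'>0$ such that every estimator $\tilde\Sigma_n$ satisfies*
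$$\liminf_{n\to\infty}\ \sup_{\Theta_s}\mathbf P\big[\|\tilde\Sigma_n-\Sigma\|\ge K'(\log n)^{-1/2}\big]\ge1/2.$$

*Proof.* By Definition 3.1 and the triangle inequality,
$$\rho(\psi_{\hat P_n,\hat\Sigma_n},\psi_{P,\Sigma})\le2\rho(\hat\varphi^Y_n,\psi_{P,\Sigma})+\delta_n. \tag{9}$$
The right-hand side tends to zero almost surely, and its expectation is at most $2n^{-1/2}+\delta_n$.

(i) Lemma 3.2, with $s=\|\Sigma\|$ and arbitrarily large fixed $\lambda$, gives $\hat\Sigma_n\to\Sigma$. By (9), the characteristic functions of $\hat P_n$ then converge to that of $P$ in $L^1$ on bounded sets. Parseval's formula gives $\int f\,d\hat P_n\to\int f\,dP$ for all Schwartz functions $f$, which implies weak convergence.

(ii) Take $\lambda=(\log n)^{1/2}/K$, with $K$ so large that $\epsilon(\lambda)\ge n^{-1/4}$ for large $n$. Apply Markov's inequality to (9), and then Lemma 3.2.

(iii) We use signals of the form $(X_1,0,\dots,0)$. Put $a=r/2$, $b=3\eta$ and $W=\{u\in\mathbb R:a<|u|<b\}$. If the law of $X_1$ vanishes on $W$ and gives mass at least $m$ to $[-a,a]$, then (8) holds with $\nu=e$ and $x=ae$.

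Let $Q^2$ have an atom of mass $m'\in(m,1)$ at zero, and a density proportional to $u^{-2}$ on $|u|\ge2b$ for the remaining mass. Let $q$ be the density of $Q^2*\mathcal N_\tau$, and put $g=q\mathbf 1_W$. There are $c_1,c_2>0$ such that, for all small variances $\tau$,
$$g\le e^{-c_1/\tau},\qquad q(u)\ge c_2u^{-2}\quad(|u|\ge2b),\qquad\int_{-a}^aq\ge m.$$

Take the measure $\kappa$ of Lemma A.1 with $L=3b$, and set $q^1=q-g*\kappa$. Then $\int q^1=1$, because $\hat\kappa(0)=0$. The function $g*\kappa-g$ vanishes for $|u|\le2b$. For $|u|>2b$, it is a sum of at most $N+1$ terms $\kappa_k\,g(u-kL/N)$ with $|k|\ge N|u|/(2L)$. It is therefore bounded by $C_1C_0^Ne^{-c_1/\tau}u^{-2}$, with $C_1$ independent of $N$ and $\tau$.

Choose $\tau=c_3/N$ with $c_3$ small. For large $N$, the function $q^1$ is then the density of a probability measure $Q^1$. It vanishes on $W$ and equals $q$ on $[-a,a]$. Hence both $Q^1$ and $Q^2$ define signals in $\mathcal P_{\gamma,\eta,m}$.

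Let $v=s/2$, and pair these signals with $\Sigma_1=vI$ and $\Sigma_2=vI+\operatorname{diag}(\tau,0,\dots,0)$. The $L^1$ distance between the two densities of $Y$ is $\|(q^1-q)*n_v\|_1$. The Fourier transform of $q^1-q$ vanishes on $[-T,T]$, where $T=N/L$. Fix a smooth $\chi$ supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$. In the convolution we may replace $n_v$ by the function $p$ with Fourier transform $\hat p(t)=(1-\chi(t/T))e^{-vt^2/2}$. The distance is thus at most
$$2\|p\|_1\le C_2(\|\hat p\|_2+\|\hat p'\|_2)\le C_3e^{-vT^2/16}.$$
For $N=\lceil C_4(\log n)^{1/2}\rceil$ with $C_4$ large, this is at most $n^{-2}$ for large $n$. The total variation distance between the laws of the two samples then tends to zero, while $\|\Sigma_1-\Sigma_2\|=c_3/N$. Le Cam's two-point argument gives the claim. □

## 4. Conclusion

On the line, every gap in the support identifies the variance of a normal error. In higher dimensions, a prescribed hole identifies the error variances along its normals, and for convex holes these are the only constraints on the difference of two competing covariance matrices. This explains the exceptional role of parallelograms. A hole that is sufficiently round need not be known in advance, and the threshold $\sqrt2$ is the same in every dimension $d\ge2$. Under condition (8), the order of the minimax rate for a bounded covariance matrix does not depend on the dimension either.

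We have not proved the converse of Theorem 2.5(i) for nonconvex holes in dimension three or more. Theorem 2.8 shows that equation (2) has solutions that are not built from normal distributions on affine subspaces, and such solutions may be needed to settle that case.

## A. Technical lemma

**Lemma A.1.** *There is an absolute constant $C_0$ such that, for every $L>0$ and every integer $N\ge1$, there is a real signed measure*
$$\kappa=\delta_0+\sum_{|k|>N}\kappa_k\,\delta_{kL/N},\qquad|\kappa_k|\le C_0^N/k^2,$$
*whose Fourier transform vanishes on $[-N/L,N/L]$.*

*Proof.* By scaling, we may take $L=1$. Let
$$F(u)=\Big(\frac{\sin(u/2)}{u/2}\Big)^{2N+2}\prod_{j=1}^N\Big(1-\frac{N^2u^2}{j^2}\Big),\qquad\kappa_k=(-1)^kF(k/N).$$
Then $\kappa_0=1$ and $\kappa_k=0$ for $1\le|k|\le N$. Since $N^N/N!\le e^N$, we have $|F(u)|\le4(2e)^{2N}u^{-2}$ for real $|u|\ge1$, which gives the bound on $\kappa_k$.

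The function $F$ is integrable and of exponential type $N+1\le2N$. By the Paley–Wiener theorem, $\hat F$ vanishes outside $[-2N,2N]$. Poisson's summation formula yields
$$\hat\kappa(t)=N\sum_{j\in\mathbb Z}\hat F\big(t+(2j+1)\pi N\big).$$
For $|t|\le N$ every term is zero, because $\pi-1>2$. □
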